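# An Averaging View of Tropical Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacciu, Landolfi, and Numeroso showed that a sum-aggregated Graph Neural Network (GNN), suitably encoded and decoded, approximates reachability and shortest paths to any precision. We give a simpler, self-contained proof. With the network's weight divided by the number of nodes, their three propositions follow from one classical fact: the mean of $N$ non-negative numbers lies between their maximum and $1/N$ times their maximum. The proof takes no limit and propagates no error from round to round. Its parameters are explicit and depend only on the number of nodes, the number of rounds, and the precision.

## 1 Introduction

Shortest paths are the standard example of *dynamic programming* on graphs. For edge lengths $\mathbf L$, one round of the Bellman-Ford algorithm [4] reads

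$$\mathbf d_u^{(k+1)}=\min_z\big(\mathbf L_{uz}+\mathbf d_z^{(k)}\big).\tag{BF}$$

Xu et al. [12] observed that a GNN with min aggregation has the same structure. Bacciu et al. [3] (see also [9]) then showed that *sum* aggregation is enough for approximation. Their proof transports the tropical semiring to the non-negative reals by Maslov quantization [7]. It passes from a scalar limit to a limit of matrix powers, a step stated by analogy, and applies that limit to each of three tasks.

The underlying numerical idea is older. Yuval [13] and Alon et al. [1] compute min-plus products by placing lengths in exponents and reading off the dominant term. Jing and Meister [5] recover distances from a resolvent, using an infinite series over walks and a bound on its tail. Mensch and Blondel [8] identify log-sum-exp dynamic programming with a log-sum-exp over all paths and bound its error. Kim [6, Prop. 2] obtains such a bound by an induction based on monotonicity and a Lipschitz estimate. Averages of exponentials, in place of sums, appear in the linearly solvable control problems of Todorov [10], who applies them to shortest paths, and in the mellowmax operator of Asadi and Littman [2].

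Below we combine the dominant-term estimate with averaging to prove all three propositions of [3], for the same architectures and at every depth. Both ingredients come from the works above. Our contribution is the resulting proof for GNNs, in which a single inequality, applied once, both bounds the error and shows that no ReLU clips a distance.

## 2 Background on tropical distances

**Bounded-hop distances.** Let $G$ be a graph on $n$ nodes without self loops, directed or not. Fix a node $v$ and an integer $k\ge1$. Given non-negative edge lengths, the *length matrix* is

$$\mathbf L_{uz}=\begin{cases}\text{the length of }uz & uz\in E(G),\\ 0& u=z,\\ \infty&\text{otherwise.}\end{cases}$$

Let $P_u$ be the set of all $n^{k-1}$ sequences of nodes $p=(p_0,\dots,p_k)$ with $p_0=u$ and $p_k=v$, and put

$$\ell(p)=\sum_{i=1}^k\mathbf L_{p_{i-1}p_i},\qquad \mathrm{dist}_k(u,v)=\min_{p\in P_u}\ell(p).\tag{1}$$

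This is the $(u,v)$ entry of the tropical power $\mathbf L^{\odot k}$. Staying at a node is free, so it is also the least length of a walk from $u$ to $v$ with at most $k$ edges. It is finite exactly on the set $N_+^k(v)$ of nodes that have such a walk, and it equals the ordinary distance $\mathrm{dist}(u,v)$ when $k\ge n-1$.

**Exponential encoding.** For $h>0$, write

$$Q_h(x)=e^{-x/h},\qquad D_1(x)=-\ln x,$$

with $Q_h(\infty)=0$ and $D_1(0)=\infty$. Square brackets denote entry-wise application.

**Perceptrons.** An MLP consists of one or more affine layers, each followed by the ReLU $\sigma(x)=\max(0,x)$. As in [3], encoders and decoders act on extended reals, with $\sigma(\infty)=\infty$ and $\sigma(-\infty)=0$. We use one unit per layer and leave any others disconnected. An MLP has *slope* $w>0$ if its first layer is $x\mapsto\sigma(wx)$ and every later layer is $x\mapsto\sigma(x)$. It then computes $\sigma(wx)$, whatever its depth.

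## 3 Approximation guarantees for GNNs

The Graph Isomorphism Network [GIN, 11] updates a vector of node states by

$$\mathrm{GIN}_\epsilon(\mathbf B,\mathbf x)=\mathrm{MLP}\big[(1+\epsilon)\mathbf x+\mathbf B\mathbf x\big],$$

where $\mathbf B$ is the input matrix and $\epsilon$ is a parameter. We write $\mathrm{GIN}^k_\epsilon(\mathbf B,\mathbf e_v)$ for $k$ rounds with shared parameters, started from the standard basis vector of $v$.

Throughout, $c>0$ is the required precision, all MLPs have arbitrary prescribed depths, and $h>0$ is any fixed number with

$$hk\ln n\le c.\tag{2}$$

**Lemma 1.** *Let $\mathbf L$ be a length matrix, let the MLP of the GIN have slope $w$, and suppose that*

$$w\big((1+\epsilon)\mathbf I+\mathbf B\big)=\tfrac1n\,Q_h[\mathbf L].\tag{3}$$

*Then $\mathbf y=h\,D_1[\mathrm{GIN}^k_\epsilon(\mathbf B,\mathbf e_v)]$ satisfies, for every node $u$,*

$$\mathrm{dist}_k(u,v)\le\mathbf y_u\le\mathrm{dist}_k(u,v)+c.$$

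*Proof.* The matrix in eq. (3) and the vector $\mathbf e_v$ are non-negative, so the ReLUs change nothing and the final state is $\mathbf x=n^{-k}Q_h[\mathbf L]^k\mathbf e_v$. Multiplying out the matrices gives

$$\mathbf x_u=\frac1{n^k}\sum_{p\in P_u}e^{-\ell(p)/h}.$$

The sum has at most $n^k$ terms, all non-negative, and by eq. (1) the largest is $e^{-\mathrm{dist}_k(u,v)/h}$. Hence

$$n^{-k}\,e^{-\mathrm{dist}_k(u,v)/h}\le\mathbf x_u\le e^{-\mathrm{dist}_k(u,v)/h}.$$

Apply the decreasing map $hD_1$ and use eq. (2). This includes the case $\mathrm{dist}_k(u,v)=\infty$, where $\mathbf x_u=0$ and $\mathbf y_u=\infty$. □

In particular $\mathbf y\ge0$, so a decoder of slope $h$ outputs $\sigma[\mathbf y]=\mathbf y$. It remains to check eq. (3) for each task.

**Reachability.** The input is the adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$. The target $\delta_u$ is $1$ for $u\in N^k_+(v)$ and $0$ otherwise.

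**Proposition 1.** *For a suitable choice of parameters, $\mathbf d=\mathrm{MLP}_{\mathrm D}[D_1[\mathrm{GIN}_0^k(\mathbf A,\mathbf e_v)]]$ satisfies $|\mathbf d_u-\delta_u|\le c$ for every node $u$.*

*Proof.* Give every edge length $0$. Then $Q_h[\mathbf L]=\mathbf I+\mathbf A$, so eq. (3) holds with $\epsilon=0$ and $w=1/n$. Take $x\mapsto\sigma(1-hx)$ as the first decoder layer and $\sigma$ as the others, so that $\mathbf d_u=\sigma(1-\mathbf y_u)$. By Lemma 1, on $N_+^k(v)$ we have $0\le\mathbf y_u\le c$ and thus $1-c\le\mathbf d_u\le1$. Elsewhere $\mathbf y_u=\infty$ and $\mathbf d_u=0$. □

**Unweighted distances.** The input is again $\mathbf A$, and the target is the number of edges in a shortest path.

**Proposition 2.** *For a suitable choice of parameters, including $\epsilon$, $\mathbf d=\mathrm{MLP}_{\mathrm D}[D_1[\mathrm{GIN}_\epsilon^k(\mathbf A,\mathbf e_v)]]$ satisfies $|\mathbf d_u-\mathrm{dist}(u,v)|\le c$ for every $u\in N_+^k(v)$.*

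*Proof.* Give every edge length $1$. Then $Q_h[\mathbf L]=\mathbf I+e^{-1/h}\mathbf A$, so eq. (3) holds with $1+\epsilon=e^{1/h}$ and $w=e^{-1/h}/n$. Give the decoder slope $h$ and apply Lemma 1. With unit lengths, $\mathrm{dist}_k(u,v)=\mathrm{dist}(u,v)$ on $N^k_+(v)$. □

**Weighted distances.** The input $\mathbf W$ is the length matrix $\mathbf L$ with its diagonal replaced by $\infty$, and it passes through an entry-wise encoder.

**Proposition 3.** *For a suitable choice of parameters, $\mathbf d=\mathrm{MLP}_{\mathrm D}[D_1[\mathrm{GIN}_0^k(Q_1[\mathrm{MLP}_{\mathrm E}[\mathbf W]],\mathbf e_v)]]$ satisfies $|\mathbf d_u-\mathrm{dist}_k(u,v)|\le c$ for every $u\in N_+^k(v)$.*

*Proof.* Give the encoder slope $1/h$. The GIN receives $\mathbf B=Q_h[\mathbf W]=Q_h[\mathbf L]-\mathbf I$, so eq. (3) holds with $\epsilon=0$ and $w=1/n$. Give the decoder slope $h$ and apply Lemma 1. □

**Scope of the statements.** Proposition 3 of [3] writes its target as $\mathrm{dist}(u,v)$, but its proof identifies this with the $k$-th tropical power, that is, with $\mathrm{dist}_k(u,v)$. This reading is necessary. Take $k=1$ and the undirected graph with edges $va,vb$ of length $3$ and $vz,za$ of length $1$. The nodes $a$ and $b$ aggregate the same value, so $\mathbf d_a=\mathbf d_b$ for all parameters. Their unrestricted distances to $v$ are $2$ and $3$, so no configuration approximates both with $c<1/2$. For $k\ge n-1$ the two readings agree.

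Two variants need no further estimate. If $\mathbf W$ has zero diagonal, as in the footnote of [3], take $\epsilon=-1$ in Proposition 3. Negative lengths can also be allowed, since the proof of Lemma 1 does not use the sign of $\mathbf L$. In that case let the encoder and decoder end in an affine layer, as a ReLU cannot output a negative number, and carry $x=\sigma(x)-\sigma(-x)$ through their hidden layers in two units.

## 4 Conclusion

We have derived the three propositions of [3] from one two-sided inequality and three substitutions. The argument dispenses with the semiring correspondence and the scalar and matrix limits of [3], the series and tail bounds of [5], and the round-by-round error induction of [6].

Compared with a direct adaptation of the classical dominant-term estimate [1, 13], the saving is smaller and comes from the factor $1/n$. Without it, states can exceed $1$: in the unweighted task on a single undirected edge with $k=2$, the state at $v$ is $1+e^{-2/h}$. The decoder then receives a negative number and its ReLU needs a separate argument. Averaging removes this case.

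The proof also gives more than the original statements. For each task, one configuration, determined by $n$, $k$, and $c$, serves all graphs on $n$ nodes, all sources, and all edge lengths, however large. Distances are never underestimated, so for integer lengths and $c<1$, rounding down returns $\mathrm{dist}_k$ exactly.
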